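# On the dual values of anchored Lagrangians for mixed-integer linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We multiply the penalty term of the sharp augmented Lagrangian by the $k$th power of the distance to a fixed feasible point, and ask how the optimal dual value depends on $k$. The primal problem is a mixed-integer linear program with finite optimal value and $p$ integer variables, which need not be bounded. Only the objective and the dualized equations may have irrational coefficients. When those equations have algebraic coefficients, the dual value is a nondecreasing step function of $k$, and we give an exact primal formula for it between the jumps. Apart from one possible jump from $-\infty$, the jumps occur at fractions $a/b$ with $a+b\leqslant p$. Every such fraction occurs, and the largest number of jumps in a single program is asymptotic to $3p^2/\pi^2$. When one coefficient is allowed to be transcendental, four integer variables suffice to produce any nondecreasing function from $(1,\infty)$ to $[-1,0]$.

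**Contents**

1. Introduction
2. Definitions, assumptions and tools
   - 2.1 Nearly feasible sequences and dual values
   - 2.2 Slopes and integer points
3. Problems with algebraic constraints
   - 3.1 A primal formula for the dual values
   - 3.2 Which step functions occur
4. When one coefficient is not algebraic
5. Conclusions

## 1 Introduction

Our primal problem (P) is the mixed-integer linear program

$$\text{minimize } f_0(x)\ \text{ over }\ X_0:=\{x\in X: h(x)=0\},\qquad X:=Q\cap(\mathbb Z^p\times\mathbb R^{n-p}).$$

Here $p\geqslant1$, the set $Q\subset\mathbb R^n$ is a rational polyhedron, $f_0$ is linear, and $h:\mathbb R^n\to\mathbb R^m$ is affine. The coefficients of $f_0$ and $h$ are real numbers. Throughout, we fix a point $\hat x\in X_0$ and assume that

$$M_P:=\inf_{x\in X_0}f_0(x)$$

is finite.

Asymptotic duality [6, 7] attaches to a primal problem a whole family of Lagrangians and studies the resulting optimal dual values. To handle objectives that are unbounded below, such as linear ones, Burachik [6, Definition 27] multiplies the penalty term by $\|x-\hat x\|$. Her duality theorem for that Lagrangian assumes a global error bound. Under her hypotheses, the proof shows that every dual value in the sequence already equals $M_P$. She names linear integer programming as a target for further work.

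With irrational coefficients and unbounded integer variables the error bound can fail, and it is then natural to strengthen the weight. For real $k>0$ and $(u,c)\in\Lambda:=\mathbb R^m\times\mathbb R_+$, define the *anchored Lagrangian*

$$L_k(x,(u,c)):=f_0(x)+\langle u,h(x)\rangle+c\,\|x-\hat x\|^k\,\|h(x)\|. \tag{1}$$

Its dual function and optimal dual value are

$$q_k(\lambda):=\inf_{x\in X}L_k(x,\lambda),\qquad M_{D_k}:=\sup_{\lambda\in\Lambda}q_k(\lambda).$$

For $k=1$, formula (1) is the limiting Lagrangian of [6, Section 3.1], with a linear multiplier term and the norm as augmenting function. We ask what happens inside the duality gap: *which functions $k\mapsto M_{D_k}$ can occur?*

The answer depends on the arithmetic of $h$. First, suppose that its coefficients are algebraic numbers. We show that, for all but finitely many $k$, the dual value is the optimal value of a relaxation of (P) in which integrality is dropped along certain rational affine subspaces. These subspaces are selected by a condition on dimensions alone (see Theorem 10). It follows that $M_{D_k}$ is a step function whose jumps, apart from one possible jump from $-\infty$, belong to the Farey-type set

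$$\mathcal F_p:=\{a/b: a,b \text{ positive integers},\ a+b\leqslant p\}$$

(see Corollary 11). This set does not depend on the number of continuous variables or constraints, nor on the degrees of the coefficients.

Second, we prove a converse. Up to its values at the jumps, every nondecreasing real step function with finitely many jumps, all at rational points, comes from a problem with algebraic $h$. The largest number of jumps for such a problem with $p$ integer variables is $3p^2/\pi^2+O(p^{3/2}\log p)$ (see Theorem 14).

Third, we exhibit one program with four integer variables in which varying a single real coefficient produces every nondecreasing function from $(1,\infty)$ to $[-1,0]$ (see Theorem 16). In particular, the dual values can converge to $M_P$ arbitrarily slowly.

The closest results in optimization concern the unweighted penalty. Following Boland and Eberhard [3], Feizollahi, Ahmed and Sun [11] prove that it is exact for mixed-integer linear programs with rational data. Extensions to convex objectives keep the constraints rational [2, 12]. Lefebvre and Schmidt [16] treat nonconvex problems under compactness. Peng et al. [18] allow real data on finite unions of polyhedra, which covers bounded integer variables. Jiao, Phạm and Tuyen [14] construct exact penalties on unbounded semialgebraic sets, a class that does not contain $\mathbb Z^p$. These papers ask when the gap is zero. We know of no earlier description of how a nonzero gap depends on the growth of a weight.

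Our main tool is Schmidt's subspace theorem [20]. The idea of reading approximation exponents from ratios of dimensions is due to Schmidt and to Faltings and Wüstholz [10]; see also Breuillard and de Saxcé [4]. The passage to inhomogeneous approximation through the dual lattice is classical transference [5]. Section 2.2 adapts these methods. The additional difficulty is that our integer points must approach a polyhedron while the objective stays below a given level. For general real data, even a restriction to a cone changes the exponents [9].

Section 2 describes the dual values through nearly feasible sequences and proves two approximation lemmas. Section 3 treats algebraic constraints, and Section 4 treats one arbitrary real coefficient. Section 5 records what remains open.

## 2 Definitions, assumptions and tools

Norms are Euclidean unless indicated otherwise, and $\Pi:\mathbb R^n\to\mathbb R^p$ is the projection onto the integer coordinates. We write $\operatorname{ri}$ for relative interior and $\operatorname{rec}$ for recession cone. The linear relaxation of (P) has feasible set and value

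$$R:=\{x\in Q:h(x)=0\},\qquad M_R:=\inf_{x\in R}f_0(x).$$

With irrational data we may have $M_R=-\infty$ although $M_P$ is finite.

A point, linear form, subspace or polyhedron is *algebraic* if it can be described using real algebraic numbers. We call (P) *algebraic* if all coefficients of $h$, including the constant terms, are algebraic. No such condition is placed on $f_0$.

We use three classical results.

* **Hoffman's bound** [13]. Given matrices $E$ and $B$, there is a constant $H$ with the following property. Whenever the set $\{x:Ex\leqslant e,\ Bx=g\}$ is nonempty, every $x$ with $Ex\leqslant e$ lies within distance $H\|Bx-g\|$ of it.
* **The subspace theorem** [20, Chapter VI]. Let $d\geqslant2$ and $\varepsilon>0$, and let $\ell_1,\dots,\ell_d$ be linearly independent algebraic linear forms on $\mathbb R^d$. The nonzero $z\in\mathbb Z^d$ with $|\ell_1(z)\cdots\ell_d(z)|\leqslant\|z\|^{-\varepsilon}$ lie in finitely many proper rational subspaces.
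* **Khinchine's flatness theorem** (see [15]). If a convex body in $\mathbb R^d$ contains no integer point, then for some nonzero $g\in\mathbb Z^d$ the oscillation of $\langle g,\cdot\rangle$ on the body is at most a constant depending only on $d$.

### 2.1 Nearly feasible sequences and dual values

**Definition 1.** A sequence $\{x_j\}\subset X$ is *$k$-feasible* if $(1+\|x_j\|)^k\|h(x_j)\|\to0$.

The next lemma is a weighted form of the usual link between duality gaps and the perturbation function [19]. It holds for arbitrary real $h$.

**Lemma 2.** *Let $k>0$.*

*(i) Every $k$-feasible sequence satisfies $M_{D_k}\leqslant\liminf_j f_0(x_j)$. In particular, $M_{D_k}\leqslant M_P$.*

*(ii) If $M_R>-\infty$, then $M_{D_k}$ is finite and equality holds for some $k$-feasible sequence. Hence $M_{D_k}$ is nondecreasing in $k$.*

**Proof:** (i) Along a $k$-feasible sequence, $L_k(x_j,\lambda)-f_0(x_j)\to0$ for every $\lambda$. Constant sequences in $X_0$ are $k$-feasible.

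(ii) Linear programming duality gives $u$ with $f_0+\langle u,h\rangle\geqslant M_R$ on $Q$, so $M_{D_k}\geqslant M_R$. Choose $x_j\in X$ with $L_k(x_j,(u,j))\leqslant M_{D_k}+1/j$. Then $\|x_j-\hat x\|^k\|h(x_j)\|\to0$. Since $\|h(x)\|=O(\|x-\hat x\|)$, we also have $h(x_j)\to0$. Thus the sequence is $k$-feasible, and $f_0(x_j)\leqslant M_{D_k}+o(1)$. ♠

### 2.2 Slopes and integer points

**Definition 3.** Let $U\subset V\subset W$ be subspaces of $\mathbb R^p$, with $W$ rational. A *quotient* of $W$ is a linear map $\varphi:\mathbb R^p\to\mathbb R^d$, with $d\geqslant1$, which has an integer matrix and satisfies $\varphi(W)=\mathbb R^d$. Put

$$a_\varphi:=\dim\varphi(U),\qquad b_\varphi:=d-\dim\varphi(V).$$

The *slope* of the triple is

$$\mu(U,V,W):=\min_\varphi\ a_\varphi/b_\varphi .$$

The ratio is read as $0$ whenever $a_\varphi=0$, and as $\infty$ when $a_\varphi>0=b_\varphi$. If $W=\{0\}$, the slope is $\infty$.

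Since $a_\varphi+b_\varphi\leqslant d\leqslant p$, we have

$$\mu(U,V,W)\in\mathcal F_p\cup\{0,\infty\}. \tag{2}$$

We say that a sequence $\{z_j\}\subset\mathbb Z^p$ *fills* an affine subspace $S$ if it lies in $S$ and no proper affine subspace of $S$ contains $z_j$ for infinitely many $j$. In that case $S$ is the affine hull of its integer points. Every integer sequence has a subsequence which fills some $S$: take $S$ of least dimension among the affine subspaces containing $z_j$ for infinitely many $j$.

In the next two lemmas, $U\subset V\subset W$ are as in Definition 3, and $U$ and $V$ are algebraic.

**Lemma 4.** *Let $k>0$, let $w$ be an algebraic point, and let $\{z_j\}$ fill $w+W$. Suppose that*

$$\operatorname{dist}(z_j,U)=O(1),\qquad \operatorname{dist}(z_j,w+V)=O\big((1+\|z_j\|)^{-k}\big).$$

*Then $\mu(U,V,W)\geqslant k$.*

**Proof:** Fix a quotient $\varphi$, and write $a:=a_\varphi$, $b:=b_\varphi$ and $y_j:=\varphi z_j\in\mathbb Z^d$. No affine hyperplane of $\mathbb R^d$ contains $y_j$ for infinitely many $j$. In particular $\|y_j\|\to\infty$. As $y_j$ stays within a bounded distance of $\varphi(U)$, we get $a\geqslant1$.

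Suppose that $a<kb$. Choose independent algebraic forms $\ell_1,\dots,\ell_d$ such that the first $b$ vanish on $\varphi(V)$ and the first $d-a$ vanish on $\varphi(U)$. The $d+1$ forms

$$t,\quad \ell_1(y-t\varphi w),\ \dots,\ \ell_d(y-t\varphi w)$$

in the variables $(t,y)$ are independent and algebraic. Evaluate them at $(1,y_j)$, and use $\|y_j\|=O(\|z_j\|)$. After the first form, $b$ of the values are $O(\|y_j\|^{-k})$, the next $d-a-b$ are $O(1)$, and the last $a$ are $O(\|y_j\|)$. Their product is $O(\|y_j\|^{a-kb})$.

By the subspace theorem with $\varepsilon=(kb-a)/2$, one proper subspace contains $(1,y_j)$ for infinitely many $j$. These $y_j$ lie in an affine hyperplane, which is a contradiction. ♠

**Lemma 5.** *Suppose that $\mu(U,V,W)>k\geqslant0$. There is $\eta>0$ such that, for all large $T$ and every $\zeta\in W$, some integer point has the form $\zeta+e_1+e_2+e_3$, where $e_1\in U$, $e_2\in V$, $e_3\in W$ and*

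$$\|e_1\|=O(T^{1-\eta}),\qquad \|e_2\|=O(T^{-\eta}),\qquad \|e_3\|=O(T^{-k-\eta}),$$

*uniformly in $\zeta$.*

**Proof:** The case $W=\{0\}$ is trivial. Otherwise, use a basis of $W\cap\mathbb Z^p$ to identify $W$ with $\mathbb R^N$ and its integer points with $\mathbb Z^N$. The numbers $a_\varphi-kb_\varphi$ are positive and take finitely many values. Choose $\eta>0$ such that all of them are at least $(N+1)\eta$.

Let $B_T$ be the sum of the closed balls about $0$ of radii $T^{1-\eta}$, $T^{-\eta}$ and $T^{-k-\eta}$ in $U$, $V$ and $W$, respectively. It suffices to show that, for large $T$, every translate of $B_T$ contains an integer point. If this fails, the flatness theorem gives $T_j\to\infty$ and nonzero $g_j\in\mathbb Z^N$ such that, for each fixed vector $e$,

$$\langle g_j,e\rangle=\begin{cases}O(T_j^{\eta-1})&\text{if } e\in U,\\ O(T_j^{\eta})&\text{if } e\in V,\\ O(T_j^{k+\eta})&\text{if } e\in W.\end{cases} \tag{3}$$

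Let $Y$ be a rational subspace of least dimension $d$ containing $g_j$ for infinitely many $j$, and keep only those indices. Let $\varphi$ be a matrix whose rows form a basis of $Y\cap\mathbb Z^N$. It is a quotient, and $g_j=\varphi^{\mathsf T}y_j$ with $y_j\in\mathbb Z^d\setminus\{0\}$.

Choose an algebraic basis $w_1,\dots,w_d$ of $\mathbb R^d$ whose first $a_\varphi$ vectors span $\varphi(U)$ and whose first $d-b_\varphi$ vectors span $\varphi(V)$. Since $\langle y_j,\varphi e\rangle=\langle g_j,e\rangle$, estimate (3) gives

$$\prod_{i=1}^d|\langle y_j,w_i\rangle|=O\big(T_j^{\,kb_\varphi-a_\varphi+d\eta}\big)=O(T_j^{-\eta}).$$

For $d=1$ this is impossible, because $y_j$ is a nonzero integer. Let $d\geqslant2$. As $\|y_j\|=O(T_j^{k+\eta})$, the product is eventually at most $\|y_j\|^{-\varepsilon}$, where $\varepsilon=\eta/(2k+2\eta)$. The subspace theorem now contradicts the minimality of $d$. ♠

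## 3 Problems with algebraic constraints

The relaxations which describe the dual values are indexed by the following affine subspaces.

**Definition 6.** A *flat* is an affine subspace $S\subset\mathbb R^p$ which is the affine hull of its integer points, and for which $R_S:=\{x\in R:\Pi x\in S\}$ is nonempty. Put

$$v(S):=\inf_{x\in R_S}f_0(x),\qquad C_S:=\{r\in\operatorname{rec}R_S:f_0(r)\leqslant0\},$$

$$U_S:=\Pi(\operatorname{span}C_S),\qquad V_S:=\Pi(\operatorname{span}(R_S-R_S)),\qquad W_S:=S-S.$$

Write $\mu(S):=\mu(U_S,V_S,W_S)$. The *threshold* of $S$ is

$$\kappa(S):=\begin{cases}\mu(S)&\text{if } v(S)>-\infty,\\ 1+\mu(S)&\text{if } v(S)=-\infty.\end{cases}$$

Thus $v(S)$ is the value of the linear program in which the condition $\Pi x\in\mathbb Z^p$ is replaced by $\Pi x\in S$. The flat $\mathbb R^p$ has value $M_R$. The one-point flats have infinite threshold, and the infimum of their values is $M_P$.

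**Remark 7.** If (P) is algebraic, then $R_S$ and $V_S$ are algebraic, and $R_S$ contains an algebraic point. The space $U_S$ is algebraic too, whatever $f_0$ is. Indeed, if $v(S)>-\infty$, then $C_S$ is a face of $\operatorname{rec}R_S$. If $v(S)=-\infty$, some $r\in\operatorname{rec}R_S$ has $f_0(r)<0$. Adding a large multiple of $r$ moves any recession direction into $C_S$, so $C_S$ and $\operatorname{rec}R_S$ have the same span.

### 3.1 A primal formula for the dual values

The next two propositions pass from nearly feasible sequences to flats and back.

**Proposition 8.** *Let (P) be algebraic and $k>0$. Suppose that $\{x_j\}$ is $k$-feasible, that $\{f_0(x_j)\}$ is bounded above, and that $\{\Pi x_j\}$ fills $S$. Then $S$ is a flat, $\mu(S)\geqslant k$, and there is $H\geqslant0$ such that*

$$f_0(x_j)\geqslant v(S)-H\|h(x_j)\|\quad\text{for all } j.$$

**Proof:** The image of $\{x\in Q:\Pi x\in S\}$ under $h$ is a polyhedron, and so is closed. It contains the points $h(x_j)$, which tend to $0$. Hence $R_S\neq\emptyset$, and $S$ is a flat. Hoffman's bound gives $x_j'\in R_S$ with $\|x_j-x_j'\|=O(\|h(x_j)\|)$, which proves the displayed inequality.

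For some $\alpha$, all the $x_j'$ lie in $\{x\in R_S:f_0(x)\leqslant\alpha\}$. This polyhedron is the sum of a polytope and $C_S$, so $\operatorname{dist}(\Pi x_j,U_S)=O(1)$. Moreover, $\Pi x_j'\in w+V_S$ for any algebraic point $w\in\Pi R_S$. Lemma 4 now gives $\mu(S)\geqslant k$. ♠

**Proposition 9.** *Let (P) be algebraic, and let $S$ be a flat with $\mu(S)>k\geqslant0$. Fix $x^0\in\operatorname{ri}R_S$ and $r\in\operatorname{ri}C_S$. For large $T$ there are points $x_T\in X$ such that*

$$\|x_T\|=O(T),\qquad \|h(x_T)\|=o(T^{-k}),\qquad f_0(x_T)\leqslant f_0(x^0)+\tfrac T2f_0(r)+o(1).$$

*If $\mu(S)=\infty$, then we may take $x_T\in X_0$, and consequently $v(S)\geqslant M_P$.*

**Proof:** The point $\Pi(x^0+Tr)$ lies in $S$. Translating by an integer point of $S$ and using Lemma 5, we obtain an integer point

$$z_T=\Pi(x^0+Tr)+e_1+e_2+e_3,$$

where $e_1\in U_S$ is $o(T)$, $e_2\in V_S$ is $o(1)$, and $e_3\in W_S$ is $o(T^{-k})$. By fixed linear right inverses of $\Pi$, lift $e_1$ to $\tilde e_1\in\operatorname{span}C_S$ and $e_2$ to $\tilde e_2\in\operatorname{span}(R_S-R_S)$. Set

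$$x_T':=(x^0+\tilde e_2)+\big(\tfrac T2r+\tilde e_1\big)+\tfrac T2r .$$

For large $T$, the first bracket lies in $R_S$ and the second in $C_S$, because $x^0$ and $r$ are relative interior points. Hence $x_T'\in R_S$, and $x_T'$ satisfies the stated bounds on the norm and on $f_0$. Also $z_T-\Pi x_T'=e_3$.

The polyhedron $\Pi Q$ is defined by finitely many inequalities with integer coefficients. The integer points outside it therefore have distance from it bounded away from zero. Since $e_3\to0$, we get $z_T\in\Pi Q$ for large $T$. Hoffman's bound gives $x_T\in Q$ with $\Pi x_T=z_T$ and $\|x_T-x_T'\|=O(\|e_3\|)$. These points have the required properties.

If $\mu(S)=\infty$, then $V_S=W_S$. This is trivial when $W_S=\{0\}$, and otherwise follows by taking a quotient which is injective on $W_S$. We can then absorb $e_3$ into $e_2$ and take $x_T=x_T'\in X_0$. Thus $M_P\leqslant f_0(x^0)$ for every $x^0\in\operatorname{ri}R_S$, which gives $M_P\leqslant v(S)$. ♠

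**Theorem 10.** *Let (P) be algebraic and $k>0$. Define*

$$M_k^-:=\inf\{v(S):\kappa(S)\geqslant k\},\qquad M_k^+:=\inf\{v(S):\kappa(S)>k\},$$

*where $S$ runs over the flats. Then*

$$M_k^-\leqslant M_{D_k}\leqslant M_k^+,$$

*and $q_k(\lambda)\geqslant M_k^-$ for some $\lambda\in\Lambda$. In particular, unless $k$ is one of the finitely many values of $\kappa$, we have $M_{D_k}=M_k^-=M_k^+$ and the dual supremum is attained.*

**Proof:** *The upper bound.* Let $\kappa(S)>k$, and take $x^0\in\operatorname{ri}R_S$ and $r\in\operatorname{ri}C_S$. If $v(S)>-\infty$, then Proposition 9 and Lemma 2(i) give $M_{D_k}\leqslant f_0(x^0)$. Taking the infimum over $x^0$ yields $M_{D_k}\leqslant v(S)$.

Now let $v(S)=-\infty$, so that $f_0(r)<0$. If $k\geqslant1$, apply Proposition 9 with exponent $k-1<\mu(S)$. For every $\lambda$,

$$L_k(x_T,\lambda)\leqslant\tfrac T2f_0(r)+o(T)\to-\infty .$$

If $k<1$, write $r=\sum_it_ig_i$ with $t_i\geqslant0$ and integer vectors $g_i\in\operatorname{rec}Q$. Put $x_T:=\hat x+\sum_i\lfloor Tt_i\rfloor g_i\in X$. Then $x_T=\hat x+Tr+O(1)$ and $h(x_T)=O(1)$, so $L_k(x_T,\lambda)=Tf_0(r)+O(T^k)\to-\infty$. In both cases $M_{D_k}=-\infty$.

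*The lower bound.* Write $M:=M_k^-$. We have $M\leqslant M_P$, and we may assume $M>-\infty$. Linear programming duality, with the integer variables fixed at $\Pi\hat x$, gives $u$ such that

$$f_0(x)+\langle u,h(x)\rangle\geqslant M\quad\text{for all } x\in Q \text{ with } \Pi x=\Pi\hat x .$$

Suppose that $q_k(u,j)<M$ for every $j\in\mathbb N$, and choose $x_j\in X$ with $L_k(x_j,(u,j))<M$. Then $\Pi x_j\neq\Pi\hat x$, so $\|x_j-\hat x\|\geqslant1$ and

$$T_j:=1+\|x_j\|\leqslant(2+\|\hat x\|)\,\|x_j-\hat x\|.$$

With $c_j:=j(2+\|\hat x\|)^{-k}-\|u\|\to\infty$, it follows that

$$f_0(x_j)+c_jT_j^k\|h(x_j)\|<M. \tag{4}$$

Pass to a subsequence along which $c_j>0$ and $\{\Pi x_j\}$ fills some $S$. Note that $f_0(x_j)<M$.

We claim that there are $\alpha\in\mathbb R$ and $H\geqslant0$ with

$$f_0(x_j)\geqslant\alpha-H\|h(x_j)\|\quad\text{for all } j. \tag{5}$$

If $M_R>-\infty$, this follows from linear programming duality. Otherwise the flat $\mathbb R^p$ has value $-\infty$ and threshold at least $1$, so $M>-\infty$ forces $k>1$. Since $f_0(x_j)=O(T_j)$, inequality (4) shows that $\{x_j\}$ is $(k-1)$-feasible. By Proposition 8, $S$ is a flat with $\mu(S)\geqslant k-1$. If $v(S)$ were $-\infty$, we would have $\kappa(S)\geqslant k$ and so $M=-\infty$. Hence $v(S)$ is finite, and Proposition 8 gives (5) with $\alpha=v(S)$.

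Combining (4) and (5), we get

$$(c_j-H)\,T_j^k\|h(x_j)\|<M-\alpha. \tag{6}$$

Thus $\{x_j\}$ is $k$-feasible. Proposition 8 now shows that $S$ is a flat with $\kappa(S)\geqslant k$. Therefore $v(S)\geqslant M$, and the same proposition gives (5) with $\alpha=M$ and a suitable $H$. For this choice, (6) fails once $c_j\geqslant H$. This contradiction shows that $q_k(u,j)\geqslant M$ for some $j$.

Finally, $\kappa$ takes finitely many values by (2). ♠

We call $t>0$ a *jump* of (P) if $k\mapsto M_{D_k}$ is not constant on any neighbourhood of $t$.

**Corollary 11.** *Let (P) be algebraic. Then $k\mapsto M_{D_k}$ is a nondecreasing step function, and there is a number $k_0$ with the following properties.*

*(i) We have $k_0=0$ if $M_R>-\infty$, and $k_0\in\{1\}\cup(1+\mathcal F_p)$ otherwise.*

*(ii) The value $M_{D_k}$ is $-\infty$ for $k<k_0$ and is finite for $k>k_0$.*

*(iii) Every jump other than $k_0$ belongs to $\mathcal F_p$. If $k$ is not a jump, then $M_{D_k}=M_k^-=M_k^+$.*

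*(iv) We have $M_{D_k}=M_P$ for $k>\max\{k_0,p-1\}$, and in particular for $k>p$.*

**Proof:** For $k<k'$ we have $M_{D_k}\leqslant M_k^+\leqslant M_{k'}^-\leqslant M_{D_{k'}}$. This gives monotonicity and the second statement in (iii).

By Proposition 9, a flat of value $-\infty$ has finite slope. Such flats exist exactly when $M_R=-\infty$. Let $k_0$ be the largest of their thresholds, or $0$ if there are none. Then (i), the first half of (ii), and the first statement in (iii) follow from (2) and Theorem 10.

Suppose that $k>k_0$ and $M_k^-=-\infty$. There are then flats of slope at least $k$ with arbitrarily negative values. Fix $k'\in(k_0,k)$. Proposition 9 gives points $x_j\in X$ with

$$f_0(x_j)\leqslant-j,\qquad (1+\|x_j\|)^{k'}\|h(x_j)\|\leqslant1/j .$$

Applying Proposition 8 to a subsequence, we obtain a flat of value $-\infty$ and slope at least $k'>k_0$. This contradicts the choice of $k_0$ and completes (ii).

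If $k>\max\{k_0,p-1\}$, every flat with $\kappa(S)\geqslant k$ has infinite slope. Hence $M_k^-\geqslant M_P$ by Proposition 9, which proves (iv). ♠

**Remark 12.** If $h$ is rational, then $M_R>-\infty$ and every $U_S$ is rational. Either $U_S=W_S$, or some quotient of $W_S$ annihilates $U_S$. So every slope is $\infty$ or $0$, and Theorem 10 and Proposition 9 give zero gap with dual attainment for all $k>0$. This agrees with the unweighted result of [11].

### 3.2 Which step functions occur

Given positive integers $a$ and $b$, let $\Theta$ be a $b\times a$ matrix whose entries are the square roots of distinct primes. Put

$$G_{a,b}:=\{(y,\Theta y):y\in\mathbb R^a\}\subset\mathbb R^{a+b}.$$

The next lemma is essentially Schmidt's theorem on systems of algebraic linear forms [20]. We derive the version that we need from the preceding results.

**Lemma 13.** *Let $G:=G_{a,b}\times\{0\}\subset\mathbb R^d$, where $d\geqslant a+b$. Consider sequences $\{z_j\}\subset\mathbb Z^d$ with $(1+\|z_j\|)^k\operatorname{dist}(z_j,G)\to0$.*

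*(i) If $0<k<a/b$, there is such a sequence whose terms all have first coordinate at least $1$.*

*(ii) If $k>a/b$, every such sequence is eventually zero.*

**Proof:** The last $d-a-b$ coordinates of such a sequence eventually vanish, so we may take $d=a+b$.

The maximal minors of $\binom{I}{\Theta}$ are, up to sign, the minors of $\Theta$ of all orders, including the empty minor $1$. Each is a signed sum of square roots of squarefree integers, and no integer appears twice, whether in one minor or in two. The minors are therefore linearly independent over $\mathbb Q$. By the Cauchy–Binet formula, every integer $a\times d$ matrix of rank $a$ is injective on $G$. Adding or deleting rows, we find that

$$\dim\varphi(G)=\min\{a,\operatorname{rank}\varphi\}$$

for every quotient $\varphi$ of $\mathbb R^d$. It follows that $\mu(G,G,\mathbb R^d)=a/b$. By considering kernels, we also get

$$\dim(G\cap W)=\max\{0,\dim W-b\}\quad\text{for every rational subspace } W. \tag{7}$$

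Part (i) follows from Lemma 5 with $\zeta=Tr$, where $r\in G$ has first coordinate $1$.

For (ii), suppose that a subsequence of nonzero terms fills $S$. Apply Proposition 8 to the problem with $Q=\mathbb R^d$, $X=\mathbb Z^d$, $R=G$ and $f_0=0$. Then $S$ is a flat and $\mu(S)\geqslant k$. By (7), $G$ contains no nonzero integer point, so $S$ is not a single point. Take a quotient $\varphi$ which is injective on $W_S$. Since $V_S\subset G\cap W_S$, equation (7) shows that either $a_\varphi=0$, or else $a_\varphi\leqslant a$ and $b_\varphi\geqslant b$. Thus $\mu(S)\leqslant a/b<k$, which is a contradiction. ♠

The construction in part (ii) below starts from Balas's disjunctive formulation [1]. It also uses an idea which goes back to Meyer [17]: irrational coefficients allow a binary variable to switch off an unbounded one. Here the switch must work for nearly feasible points as well as feasible ones.

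**Theorem 14.** *(i) Every element of $\mathcal F_p$ is a jump of some algebraic problem with $p$ integer variables and $M_R>-\infty$.*

*(ii) Let $N\geqslant1$, let $0<t_1<\dots<t_N$ be rational, and let $v_1<\dots<v_{N+1}$ be real. Put $t_0:=0$ and $t_{N+1}:=\infty$. There is an algebraic problem with $M_R>-\infty$ such that*

$$M_{D_k}=v_s\quad\text{for } t_{s-1}<k<t_s,\quad s=1,\dots,N+1.$$

*If $d$ and $e$ are positive integers with $t_1,\dots,t_N\in\mathcal F_d$ and $t_1>1/e$, then $d+2(e+2)\lceil\log_2(N+1)\rceil$ integer variables suffice.*

*(iii) The largest number $J(p)$ of jumps of an algebraic problem with $p$ integer variables satisfies*

$$J(p)=\frac{3}{\pi^2}\,p^2+O(p^{3/2}\log p)\qquad (p\to\infty).$$

**Proof:** We can always add integer variables fixed at zero, so it suffices to use at most $p$ of them.

(i) Let $a+b\leqslant p$, and consider the problem

$$\text{minimize } y\ \text{ subject to }\ z\in\mathbb Z^{a+b},\quad z_1\geqslant0,\quad y\geqslant0,\quad y+z_1\geqslant1,\quad z\in G_{a,b}. \tag{8}$$

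Only the last constraint is dualized. By Lemmas 2 and 13, the dual value is $0$ for $k<a/b$ and $1$ for $k>a/b$.

(ii) For $s\leqslant N$, write $t_s=a_s/b_s$ with $a_s+b_s\leqslant d$, and let $G_s:=G_{a_s,b_s}\times\{0\}\subset\mathbb R^d$. Let $G_{N+1}:=\{0\}$, and let $\theta\in\mathbb R^{e+1}$ be an algebraic vector spanning $G_{1,e}$. Put $\nu:=2\lceil\log_2(N+1)\rceil$. Choose distinct subsets $I_1,\dots,I_{N+1}$ of $\{1,\dots,\nu\}$, each of size $\nu/2$.

The integer variables are $z\in\mathbb Z^d$, together with $\xi_i\in\mathbb Z$ and $g^i\in\mathbb Z^{e+1}$ for $i\leqslant\nu$. The continuous variables are $\gamma_s\in\mathbb R$ and $y^s\in\mathbb R^d$ for $s\leqslant N+1$, together with $\tau_i\in\mathbb R$ and $\rho^i\in\mathbb R^{e+1}$ for $i\leqslant\nu$. The rational polyhedron $Q$ is given by

$$\gamma\geqslant0,\qquad \sum_s\gamma_s=1,\qquad \xi_i=\sum_{s:\,i\in I_s}\gamma_s,\qquad z=\sum_sy^s,\qquad z_1\geqslant1-\gamma_{N+1},$$

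$$\|y^s\|_\infty\leqslant\tau_i\ \text{ for } i\in I_s,\qquad \rho^i\in[0,\xi_i]^{e+1}.$$

The dualized equations are

$$y^s\in G_s\ \text{ for all } s,\qquad g^i+\rho^i=\tau_i\theta\ \text{ for all } i.$$

The objective is $f_0=\sum_sv_s\gamma_s$, which is at least $v_1$ on $Q$.

At a point of $X$, the vector $\xi$ is a vertex of the unit cube and a convex combination of the indicator vectors of the sets $I_s$. Hence $\gamma_s=1$ for exactly one $s$, and we say that the point *selects* $s$. The point which selects $N+1$ and has $z$, $y$, $\tau$, $g$ and $\rho$ all zero is feasible. We take it as $\hat x$, and note that $M_{D_k}\leqslant v_{N+1}$ for every $k$.

Let $s\leqslant N$ and $k<t_s$. Let $z$ run through the sequence given by Lemma 13(i) for $G_s$. Select $s$ and set $y^s:=z$. For $i\in I_s$, set

$$\tau_i:=\|z\|_\infty,\qquad g^i:=\lfloor\tau_i\theta\rfloor,\qquad \rho^i:=\tau_i\theta-g^i,$$

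with the floor taken coordinatewise. Set the remaining components of $y$, $\tau$, $g$ and $\rho$ to zero. These points lie in $X$, have norm $O(\|z\|)$, and have residual $O(\operatorname{dist}(z,G_s))$. They form a $k$-feasible sequence, so $M_{D_k}\leqslant v_s$. In particular, $M_{D_k}=v_1$ for $k<t_1$.

Now let $k>t_1$, and consider a $k$-feasible sequence whose terms all select the same $s\leqslant N$. Write $T:=1+\|x\|$ for its general term $x$. For $i\notin I_s$ we have $\rho^i=0$, so $g^i-\tau_i\theta=o(T^{-k})$. Since $k>1/e$, Lemma 13(ii) shows that $g^i=0$ eventually. Hence $\tau_i=o(T^{-k})$.

For $s'\neq s$, the set $I_{s'}$ contains an index outside $I_s$, so $y^{s'}=o(T^{-k})$. Therefore $\operatorname{dist}(z,G_s)=o(T^{-k})$, while $z_1\geqslant1$. Lemma 13(ii) gives $k\leqslant t_s$. Thus a $k$-feasible sequence eventually selects only indices $s$ with $t_s\geqslant k$. Lemma 2(ii) now gives the required lower bounds.

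(iii) Let $\phi$ be Euler's function. Grouping reduced fractions by the value of $a+b$, and using the classical estimate for the sum of $\phi$, we get

$$|\mathcal F_p|=\sum_{i=2}^p\phi(i)=\frac{3}{\pi^2}p^2+O(p\log p).$$

Corollary 11 gives $J(p)\leqslant|\mathcal F_p|+1$.

For the lower bound, let $p$ be large, and take $e:=\lceil\sqrt p\,\rceil$ and $d:=p-2(e+2)\lceil2\log_2p\rceil$. At most $d^2/e$ elements of $\mathcal F_d$ lie in $(0,1/e]$. Apply (ii) to all the others. Their number $N$ satisfies $N+1\leqslant p^2$, so at most $p$ integer variables are used. Moreover,

$$N\geqslant|\mathcal F_d|-d^2/e=\frac3{\pi^2}p^2+O(p^{3/2}\log p).\qquad ♠$$

**Remark 15.** For $p\geqslant2$, neither $p-1$ nor $p$ can be lowered in Corollary 11(iv). For $p-1$, use (8). For $p$, minimize $-z_1$ over $X=\mathbb Z^p$ subject to $z\in G_{p-1,1}$. Here $M_P=0$, while the flat $\mathbb R^p$ has value $-\infty$ and threshold $p$.

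Theorem 10 gives only bounds at a jump, and the exact value there involves a well-known difficulty. In (8), take $a=b=1$ and replace $G_{1,1}$ by the line $z_2=\theta z_1$, where $\theta$ is an irrational algebraic number. By Lemma 2, the gap at $k=1$ is zero exactly when $z_1|z_2-\theta z_1|$ is bounded away from zero over the integer points with $z_1\geqslant1$. Equivalently, the continued fraction of $\theta$ has bounded partial quotients. This holds for quadratic $\theta$, and to our knowledge it is undecided for $\theta=2^{1/3}$. Note that $k=1$ is the exponent used in [6].

## 4 When one coefficient is not algebraic

Let $\theta_1,\theta_2,\theta_3$ be the three real roots of the irreducible polynomial $t^3-3t+1$, and put $\ell_i(z):=z_1+\theta_iz_2+\theta_i^2z_3$. The norm of a nonzero algebraic integer is a nonzero integer, so

$$|\ell_1(z)\,\ell_2(z)\,\ell_3(z)|\geqslant1\quad\text{for all } z\in\mathbb Z^3\setminus\{0\}. \tag{9}$$

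For $\beta\in\mathbb R$, let $(P_\beta)$ be the problem with $f_0(z,\xi,y)=y$, $\hat x=0$ and

$$X=\{(z,\xi,y)\in\mathbb Z^3\times\{0,1\}\times\mathbb R:-\xi\leqslant y\leqslant0\},\qquad h(z,\xi,y)=\big(\ell_1(z)-\beta\xi,\ \ell_2(z)-y\big).$$

It has four integer variables and $M_R\geqslant-1$. We choose $\beta$ by a nested construction of Liouville type, and use (9) to exclude all approximations other than the intended ones.

**Theorem 16.** *For every nondecreasing function $\psi:(1,\infty)\to[-1,0]$, there is $\beta\in\mathbb R$ such that $(P_\beta)$ has $M_P=0$ and*

$$M_{D_k}=\psi(k)\quad\text{for all } k>1.$$

**Proof:** *Step 1: lattice points in boxes.* Let $\Gamma:=(\ell_1,\ell_2,\ell_3)(\mathbb Z^3)$. We claim that, for some $K\geqslant4$, every closed box of volume $K$ with sides parallel to the axes meets $\Gamma$.

A diagonal map of determinant $1$ turns such a box into a cube. It turns $\Gamma$ into a lattice with the same determinant which, by (9), has no nonzero vector of length less than $1$. By Minkowski's second theorem [8], the successive minima of these lattices are uniformly bounded. So are their covering radii, and the claim follows.

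*Step 2: the choice of $\beta$.* Let $D\subset(1,\infty)$ be a countable dense set containing all discontinuities of $\psi$, and enumerate it. Let $D_j$ be the longest initial segment, of length at most $j$, whose elements are at least $j^{-1/2}$ apart. These sets increase to $D$, so we can choose $k_j\in D_j$ with each element of $D$ chosen infinitely often. For each $k\in D$ and all large $j$,

$$k_j=k\quad\text{or}\quad|k_j-k|\geqslant j^{-1/2}. \tag{10}$$

Start with $z^0:=0$ and $\varepsilon_0:=1$. For $j\geqslant1$, put

$$T_j:=Kj/\varepsilon_{j-1},\qquad \varepsilon_j:=T_j^{-k_j}/j .$$

Let $E_j\subset[-1,0]$ be a closed interval of length $1/j$ containing $\psi(k_j)$. By Step 1, there is $z^j\in\mathbb Z^3$ with

$$\ell_1(z^j)-\ell_1(z^{j-1})\in[\varepsilon_{j-1},2\varepsilon_{j-1}],\qquad \ell_2(z^j)\in E_j,\qquad \ell_3(z^j)\in[T_j,2T_j].$$

We have $\varepsilon_j\leqslant1/(jT_j)\leqslant\varepsilon_{j-1}/4$, so $\varepsilon_j\leqslant4^{-j}$ and $T_j\geqslant4^j$. The limit $\beta:=\lim_j\ell_1(z^j)$ exists and satisfies

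$$\varepsilon_j\leqslant\beta-\ell_1(z^j)\leqslant3\varepsilon_j. \tag{11}$$

Also, $\|z^j\|/T_j$ lies between two positive constants.

*Step 3: there are no other approximations.* If an integer point $z$ had $\ell_1(z)=\beta$, the product in (9) at $z-z^j$ would be $O(\varepsilon_jT_j)=O(1/j)$. This would force $z=z^j$ for all large $j$, which is impossible. Thus feasible points have $\xi=0$, and $M_P=0$.

Fix $k>1$. We claim that an integer point $z$ with

$$|\ell_2(z)|\leqslant2,\qquad|\ell_1(z)-\beta|\leqslant\|z\|^{-k}$$

is one of the $z^j$, provided that $T:=\|z\|$ is large enough. Fix $k'\in(1,k)$, and let $j$ be the least index with $\varepsilon_j\leqslant T^{-k'}$. Then $j\to\infty$ as $T\to\infty$. By minimality, $j=O(\log T)$ and $T_j\leqslant KjT^{k'}$. The product in (9) at $z-z^j$ is therefore

$$O\big((T^{-k}+\varepsilon_j)(T+T_j)\big)=O\big(T^{1-k'}+T^{k'-k}\log T+1/j\big).$$

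This tends to zero, so $z=z^j$ for large $T$.

*Step 4: the dual values.* Let $k\in D$. By (11), the points $(z^j,1,\ell_2(z^j))$ with $k_j=k$ form a $k$-feasible sequence. Their objective values tend to $\psi(k)$, so $M_{D_k}\leqslant\psi(k)$.

For the reverse inequality, note that points with $\xi=0$ have $y=0\geqslant\psi(k)$. So consider a $k$-feasible sequence with $\xi=1$ throughout. Along it $\|z\|\to\infty$, because $\beta\notin\ell_1(\mathbb Z^3)$. By Step 3, its terms eventually have $z=z^j$, with indices $j$ tending to infinity. Along these indices, (11) and $k$-feasibility give

$$T_j^{k-k_j}/j=T_j^k\varepsilon_j\to0,\qquad y=\psi(k_j)+o(1).$$

If $j$ is large and $k_j<k$, then (10) gives $T_j^{k-k_j}/j\geqslant4^{\sqrt j}/j$, which tends to infinity. Hence $k_j\geqslant k$ eventually, and $\liminf y\geqslant\psi(k)$. By Lemma 2(ii), $M_{D_k}=\psi(k)$.

Both functions are nondecreasing and they agree on the dense set $D$. Since $\psi$ is continuous outside $D$, they agree on all of $(1,\infty)$. ♠

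In the terminology of [6, Definition 1], the sequence $\{L_k\}_{k\in\mathbb N}$ exhibits *strong duality* when $M_{D_k}\to M_P$. For algebraic problems, Corollary 11 shows that the limit is reached by $k=p+1$. For real data we obtain the following contrast.

**Corollary 17.** *Let $1\geqslant\delta_2\geqslant\delta_3\geqslant\dots\geqslant0$. There is $\beta\in\mathbb R$ such that $(P_\beta)$ satisfies $M_P-M_{D_k}=\delta_k$ for every integer $k\geqslant2$. In particular, strong duality can fail, and it can hold with arbitrarily slow convergence and a positive gap for every $k$.*

**Proof:** Apply Theorem 16 with $\psi(k):=-\delta_{\lceil k\rceil}$. ♠

## 5 Conclusions

For algebraic constraints and a finite relaxation value, the possible functions $k\mapsto M_{D_k}$ are now known up to their values at the jumps. They are the nondecreasing real step functions with finitely many jumps, all at rational points. The number of integer variables controls where the jumps can lie and how many there can be. Once a single coefficient is unrestricted, every nondecreasing function from $(1,\infty)$ to $[-1,0]$ occurs.

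Three questions remain. We have not determined the dual value at a jump, which by Remark 15 includes the problem of bounded partial quotients for algebraic numbers. We have not classified the behaviour for real data on $0<k\leqslant1$. Finally, the subspace theorem is ineffective, so our proof of dual attainment gives no bound on the penalty parameter $c$. Such a bound would be needed to estimate the cost of a primal-dual method which updates $k$ along with the dual variables.
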